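# Precision under a Recall Constraint from Positive Examples Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees one random correct label per input and must predict sets of labels. Suppose some hypothesis in a finite class has precision loss $p$ and recall loss $r$. What is the least precision loss $p^*$ that can be guaranteed with recall loss $r'$? Cohen, Mansour, Moran and Shao posed this question and proved $p^*\le 5(p+r)$ for $r'\ge r$. We show that $p^*=1$ when $r'<r$, and that $p^*$ is exactly $p+r$ when $2(p+r)\le r'\le 1-p-r$. Between these ranges the frontier follows a staircase: it equals $p+r+p/\lfloor r'/r\rfloor$ up to an additive $3\sqrt{pr}$, an error of lower order unless $p$ and $r$ are comparable. Our learners come from a three-player game. Slack variables stand in for the unobserved label rates, one player predicts from the slacks, and another checks them against the true labels.

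## 1 Introduction

Taggers and recommenders return a set of items for each input, and are judged by the precision and recall of that set. Their training data is often one-sided: it records an item that was correct, but no incorrect items and no count of the correct ones. Cohen, Mansour, Moran and Shao [3] introduced a PAC model for this setting. Recall can be estimated in their model, whereas precision cannot. They showed that, as a result, an agnostic learner cannot always match the losses of a given hypothesis in the class.

This led them to ask which pairs of losses $(p',r')$ can be guaranteed when the class contains a hypothesis with losses $(p,r)$. They proved that $(5(p+r),r)$ is attainable, and that for $(p,r)=(7/16,1/4)$ the pair $(p+0.01,r+0.01)$ is not. The location of the frontier was left open.

In this paper, we treat the question as one of optimizing a non-linear function of rates under a rate constraint. We build on the three-player formulation of Narasimhan, Cotter and Gupta [10], in which slack variables separate the rates from the non-linear metric, the model is chosen using surrogates, and the multipliers are updated using the true rates. They needed this separation because their rates are not differentiable. We need it because our metric is not observable.

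We obtain the frontier exactly for all recall budgets outside two windows of width $O(p+r)$, one starting at $r$ and one ending at $1$. In the first window we obtain it up to $O(\sqrt{pr})$. In particular, for $r'=r$ the answer is $2p+r\pm O(\sqrt{pr})$.

### 1.1 Related work

The closest work is [3], whose factor-five learner selects a hypothesis by matching statistics indexed by pairs of hypotheses. That paper also asks for the best approximation factor for the average of the two losses. This is a separate question, which we do not treat. Models with other kinds of feedback are studied in [4, 8]. A similar gap between a learner and the best hypothesis arises in density estimation, where Bousquet, Kane and Moran [1] found the optimal factors.

Our division of labor among the players is taken from [10]. The idea of giving surrogates to only one player goes back to Cotter, Jiang and Sridharan [5]. Our procedure for making the slacks pass a family of tests is a form of defensive forecasting [11] and online multivalid learning [7], and its guarantee is a form of outcome indistinguishability [6]. We also use the classical decomposition of a vector into level sets [9], greedy covering, and a birthday argument. What is new is the choice of tests, the rules that convert slacks into predictions, and the lower-bound instances.

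## 2 Problem Setup and Contributions

**Notations.** The input space $\mathcal X$ is countable and the label space $\mathcal Y$ is finite. No sample bound depends on their sizes. We write $\Delta$ for the distributions on $\mathcal Y$, $U_A$ for the uniform distribution on a non-empty set $A$, and $\mathbf 1_A$ for the indicator vector of $A$. For a vector $\gamma$ we put $\gamma(A)=\sum_{y\in A}\gamma(y)$. Finally, $(z)_+=\max\{z,0\}$.

### 2.1 Precision and Recall under One-sided Feedback

For a predicted set $g$ and a non-empty correct set $T$, the precision and recall losses are
$$P(g,T)=\frac{|g\setminus T|}{|g|},\qquad R(g,T)=\frac{|T\setminus g|}{|T|}.$$
As in [3], $P(\emptyset,T)=0$.

A hypothesis maps inputs to subsets of $\mathcal Y$. An unknown target assigns a non-empty set $T(x)$ to each input. A training example is a pair $(x,v)$ with $x\sim D$ and $v\sim U_{T(x)}$. For a hypothesis $g$ we write $P(g)=\mathbf E_x P(g(x),T(x))$, and likewise $R(g)$.

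### 2.2 The Pareto Frontier

**Definition 1** ([3]). We write $(p,r)\Rightarrow(p',r')$ if there is a polynomial $Q$ such that every finite class $\mathcal H$ has a learner with the following property. Suppose some $h^*\in\mathcal H$ has $P(h^*)\le p$ and $R(h^*)\le r$. Then for all $\epsilon,\delta>0$, given $p$, $r$ and $Q(\log|\mathcal H|,1/\epsilon,1/\delta)$ examples, the learner outputs a hypothesis $g$ such that, with probability at least $1-\delta$,
$$P(g)\le p'+\epsilon\quad\text{and}\quad R(g)\le r'+\epsilon.$$

We read the promised losses as upper bounds, and the output need not belong to $\mathcal H$. The frontier is
$$p^*=p^*(p,r,r')=\inf\{p':(p,r)\Rightarrow(p',r')\}.$$
Always predicting $\mathcal Y$ shows that $p^*\le1$.

### 2.3 Limitations of a Single Scalar Surrogate

The bound $5(p+r)$ is obtained in [3] by discarding hypotheses with poor recall and then approximately minimizing $P+R$ over the rest. This treats $p$ and $r$ alike, and gains nothing from a larger recall budget. On the true frontier the two losses have different prices, and the price of $p$ falls as the budget grows.

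### 2.4 Our Contributions

**Theorem 1.** *Let $p,r,r'\in[0,1]$.*

1. *If $r'<r$, then $p^*=1$.*
2. *If $2(p+r)\le r'\le1-p-r$, then $p^*=p+r$.*
3. *If $r\le r'\le1-p-r$, then $p+r\le p^*\le2(p+r)$. If also $p\le 1/2$, then*
$$-\sqrt{2pr}\ \le\ p^*-\Big(p+r+\frac pk\Big)\ \le\ 3\sqrt{pr},\qquad k=\lfloor r'/r\rfloor,$$
*where $p/k$ is read as $0$ when $r=0$.*

Appendix F derives this theorem from the following results.

- We give a game that produces slack rates from a number of examples independent of $|\mathcal Y|$ (Section 3.1).
- We round the slacks by truncation, which gives precision loss $p+r$ (Section 3.2).
- We use the slacks to guide two greedy procedures for tight recall budgets (Section 4).
- We prove lower bounds against all learners by reduction to a finite allocation problem (Section 5).

Our answer is incomplete in two places. When $p$, $r$ and $r'$ are all comparable and $r'<2(p+r)$, we determine $p^*$ only within a factor of two. We also do not determine it for the large values $r'>1-p-r$ or $p>1/2$, apart from the cases covered by part 1.

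**Table 1.** Guarantees when some hypothesis has losses $(p,r)$. Here $k$ is any positive integer.

| Learner | Precision loss | Recall loss |
|---|---|---|
| Cohen et al. [3] | $5(p+r)$ | $r$ |
| Truncation (Theorem 3) | $p+r$ | $2(p+r)$ |
| Greedy minimum (Theorem 4) | $p+r+p/k+kr$ | $kr$ |
| Greedy union (Theorem 5) | $p+r+kp+r/k$ | $r$ |

## 3 Precision under a Loose Recall Constraint

### 3.1 Three-player Game Formulation

Call $u(x)=U_{T(x)}$ the vector of *label rates* at $x$. An example gives an unbiased estimate of any linear function of $u(x)$, and recall is such a function. Precision depends on the support of $u(x)$, so it is non-linear.

We introduce a slack vector $\xi\in\Delta$ and perform all non-linear operations on $\xi$. There are too few examples to enforce $\xi=u(x)$, so we enforce only the linear inequalities that our proofs use. A *test* is a map $F:\mathcal X\times\Delta\to[-1,1]^{\mathcal Y}$. Given a finite family $\mathcal F$ of tests, we seek a distribution $\Xi(x)$ over slacks for each input such that
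$$\mathbf E_{x\sim D}\,\mathbf E_{\xi\sim\Xi(x)}\big\langle F(x,\xi),\,u(x)-\xi\big\rangle\le\epsilon\qquad\text{for all }F\in\mathcal F.\tag{1}$$

The $\lambda$-player holds a multiplier for each constraint in (1) and updates it using the true labels. The $\xi$-player responds with slacks that nearly satisfy the weighted constraint, whichever label arrives. The $g$-player predicts using the slacks, and its strategy determines which tests are needed.

> **Algorithm 1: Slack Rate Learner**
>
> *Subroutine* $\mathrm{Slack}(x,\lambda)$. Start from $\xi^1=U_{\mathcal Y}$ and set
> $$\xi^{i+1}(y)\propto\xi^i(y)\exp\Big(\eta'\sum_F\lambda_F\,F(x,\xi^i)(y)\Big).$$
> Return the uniform distribution on $\xi^1,\dots,\xi^I$.
>
> *Main loop.* Let $\lambda^1$ be uniform on $\mathcal F$. For $t=1,\dots,m$, read $(x_t,v_t)$ and set
> $$z^t_F=\mathbf E_{\xi\sim\mathrm{Slack}(x_t,\lambda^t)}\big\langle F(x_t,\xi),\mathbf 1_{\{v_t\}}-\xi\big\rangle,\qquad \lambda^{t+1}_F\propto\lambda^t_F\exp(\eta z^t_F).$$
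> Return $\Xi(x)=\frac1m\sum_{t}\mathrm{Slack}(x,\lambda^t)$.

**Theorem 2.** *Let $m\ge72\ln(|\mathcal F|/\delta)/\epsilon^2$ and $I\ge18\ln(2|\mathcal Y|)/\epsilon^2$, with step sizes as in Appendix A. Then the output of Algorithm 1 satisfies (1) with probability at least $1-\delta$.*

The proof is in Appendix B. The size of $\mathcal Y$ affects only the running time.

### 3.2 Truncation-based Learner

For $\xi\in\Delta$ and $s>0$, let $A_s=\{y:\xi(y)\ge s\}$. Since $\int_0^\infty|A_s|\,ds=1$, we may draw $s$ with density $|A_s|$. We call the resulting set $A=A_s$ the *random level set* of $\xi$. It is non-empty, and
$$\mathbf E\,U_A(y)=\int_0^{\xi(y)}ds=\xi(y).\tag{2}$$
Thus $A$ is a random target whose label rates average to $\xi$.

Predicting $A$ itself is unsafe, because a high level set can be small and contain few correct labels. We therefore abstain on high levels.

> **Algorithm 2: Truncated Rounding**
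>
> Given $\xi$, choose $\tau>0$ such that
> $$\sum_y(\xi(y)-\tau)_+=\sum_y\xi(y)\big(1-\xi(y)/\tau\big)_+.\tag{3}$$
> Draw $s$ with density $|A_s|$. Return $A_s$ if $s\le\tau$, and $\emptyset$ otherwise.

Both sides of (3) are continuous in $\tau$. They tend to $1$ and $0$ respectively as $\tau\downarrow0$, and the left side vanishes at $\tau=\max_y\xi(y)$. So a solution exists, and we take the smallest.

**Theorem 3.** *Let $L=\min_{h\in\mathcal H}\{P(h)+R(h)\}$. There is a learner that uses $\mathrm{poly}(\log|\mathcal H|,1/\epsilon,\log(1/\delta))$ examples and, with probability at least $1-\delta$, outputs a hypothesis $g$ with*
$$P(g)\le L+\epsilon,\qquad R(g)\le2L+\epsilon.$$
*In particular, $(p,r)\Rightarrow(p+r,\,2(p+r))$.*

The proof is in Appendix C. This learner needs neither $p$ nor $r$.

**Remark 1 (Stochastic predictions).** Algorithms 1 and 2 yield a stochastic predictor whose expected losses meet these bounds after $O(\log(|\mathcal H|/\delta)/\epsilon^2)$ examples. Definition 1 asks for one fixed set per input. To obtain this, we sample the predictions independently on rare inputs and use a separate deterministic rule on frequent ones.

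## 4 Precision under a Tight Recall Constraint

Abstention uses up recall, so for budgets near $r$ we instead combine a few members of $\mathcal H$. Fix $\Xi$, and draw $x\sim D$, then $\xi\sim\Xi(x)$, then the random level set $A$ of $\xi$. Define the surrogate precision loss
$$\tilde P(g,A)=\frac{|g\setminus A|}{|g\cup A|},\qquad \tilde P(g)=\mathbf E\,\tilde P(g(x),A).$$
We also need a version that depends only on sizes. Let $d(a,b)=(1-b/a)_+$ for $a>0$, let $d(0,b)=0$, and put
$$\Phi(g)=\mathbf E\,d(|g(x)|,|A|).$$
Since $\tilde P(g,A)=1-|A|/|g\cup A|$, we have $\Phi(g)\le\tilde P(g)$. Both surrogates can be estimated from data.

The following template takes an operation $\circ$ on hypotheses and a non-negative potential $\Psi$.

> **Algorithm 3: Greedy Combiner**
>
> 1. Run Algorithm 1 with the tests listed in Appendix D.1. From fresh examples, form empirical estimates of $R$, $\tilde P$ and $\Phi$.
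> 2. Let $\mathcal H_0$ contain those $h\in\mathcal H$ with estimated $R(h)\le r+\epsilon$ and estimated $\tilde P(h)\le p+2\epsilon$. Pick any $g_1\in\mathcal H_0$.
> 3. For $j=1,\dots,k$, let $g_{j+1}=g_j\circ h$, where $h\in\mathcal H_0$ minimizes the estimate $\hat\Psi(g_j\circ h)$.
> 4. Return the $g_j$, $j\le k$, for which $\hat\Psi(g_j)-\hat\Psi(g_{j+1})$ is least.

### 4.1 Case of Small Recall Loss

Let $g\wedge h$ predict at each input whichever of $g(x)$ and $h(x)$ has fewer elements, breaking ties in favor of $g$.

**Theorem 4.** *For every integer $k\ge1$, Algorithm 3 with $\circ=\wedge$ and $\Psi=\Phi$ gives*
$$(p,r)\Rightarrow\big(p+r+p/k+kr,\ kr\big).$$

### 4.2 Case of Small Precision Loss

Let $g\cup h$ denote the pointwise union.

**Theorem 5.** *For every integer $k\ge1$, Algorithm 3 with $\circ=\cup$ and $\Psi=R$ gives*
$$(p,r)\Rightarrow\big(p+r+kp+r/k,\ r\big).$$

Both theorems are proved in Appendix D, with $O(k^3\log(|\mathcal H|/\delta)/\epsilon^2)$ examples.

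**Remark 2 (A proper learner).** For $k=1$ the output belongs to $\mathcal H$, and the guarantee is $(2(p+r),r)$. This improves the factor five of [3] for all $p$ and $r$.

## 5 Lower Bounds

A large target and a sparse random subset of it generate nearly the same data. Yet any prediction with appreciable recall on the first has almost no precision on the second. The adversary chooses the inputs on which to make this replacement, and pays for them out of the budgets $p$ and $r$.

**Theorem 6.** *Let $p,r,r'\in[0,1]$.*

1. *If $r'<r$, then $p^*\ge1$.*
2. *Always $p^*\ge\min\{p+r,\,1-r'\}$.*
3. *Let $0<r\le r'$ and $k=\lfloor r'/r\rfloor$. If $r'<p/k$ and $p+p/k\le1$, then $p^*\ge p+p/k$.*

The proof is in Appendix E.

**Remark 3 (The staircase).** Fix $0<p\le1/2$ and $c\ge1$. Theorem 1 gives
$$\lim_{r\downarrow0}p^*(p,r,cr)=p\,(1+1/\lfloor c\rfloor).$$
So the price of $p$ steps through $2,\frac32,\frac43,\dots$ as the budget reaches $r,2r,3r,\dots$. In contrast, $p^*(p,0,0)=p$.

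**Remark 4 (Scope).** Theorem 6 uses the requirement in Definition 1 that a fixed output hypothesis be good with arbitrarily high probability. It makes no claim about losses averaged over a stochastic predictor.

## 6 Conclusion

We have used a three-player game to control a metric that cannot be estimated, subject to a constraint that can. With a loose recall budget, the optimal precision guarantee is exactly $p+r$. With a tight budget, there is an additional cost of $p/\lfloor r'/r\rfloor$, up to $O(\sqrt{pr})$. The main remaining question is the exact value when $p$, $r$ and $r'$ are comparable.

## A Preliminaries

**Exponential weights** [2, Theorem 2.2]. Consider $N$ actions and $m$ rounds, with rewards in an interval of length $b$. With step size $\sqrt{8\ln N/m}\,/\,b$, exponential weights has average regret at most $b\sqrt{\ln N/(2m)}$. This holds for every reward sequence, including one that depends on the weights played. In Algorithm 1 we set $\eta'$ by this rule with $b=2$, and $\eta$ with $b=4$.

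**Azuma–Hoeffding inequality.** Suppose each $Z_t$ lies in a fixed interval of length $b_t$. Then $\sum_t(Z_t-\mathbf E[Z_t\mid\text{past}])$ exceeds $a>0$ with probability at most $\exp(-2a^2/\sum_tb_t^2)$. The same holds for its negative.

## B Proof of Theorem 2

The subroutine is exponential weights over labels, with reward vectors $\sum_F\lambda_FF(x,\xi^i)$. Hence for every $x$, $\lambda$ and label $v$,
$$\frac1I\sum_{i=1}^I\Big\langle\sum_F\lambda_FF(x,\xi^i),\ \mathbf 1_{\{v\}}-\xi^i\Big\rangle\le2\sqrt{\frac{\ln|\mathcal Y|}{2I}}\le\frac\epsilon3.$$
In particular, $\sum_F\lambda^t_Fz^t_F\le\epsilon/3$ in every round.

Since $z^t_F\in[-2,2]$, the regret bound for the $\lambda$-player gives $\frac1m\sum_tz^t_F\le2\epsilon/3$ for all $F$.

The vector $\lambda^t$ depends only on earlier examples, and $\mathbf E[\mathbf 1_{\{v_t\}}\mid x_t]=u(x_t)$. So the left side of (1) equals $\frac1m\sum_t\mathbf E[z^t_F\mid\text{past}]$. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta$ this exceeds $\frac1m\sum_t z^t_F$ by at most $\epsilon/3$ for every $F$. ∎

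## C Proof of Theorem 3

We begin with two lemmas about a single input. In both, $h$ denotes a set.

**Lemma 1.** *For every $\xi\in\Delta$ and $h\subseteq\mathcal Y$ there are $F,F'\in[-1,1]^{\mathcal Y}$ such that the output $g$ of Algorithm 2 satisfies, for every non-empty $T$,*
$$\mathbf E\,P(g,T)\le P(h,T)+R(h,T)+\langle F,U_T-\xi\rangle,$$
$$\mathbf E\,R(g,T)\le2\big(P(h,T)+R(h,T)\big)+3\langle F',U_T-\xi\rangle.$$

*Proof.* If $h=\emptyset$, then $R(h,T)=1$ and we take $F=F'=0$. Otherwise write $n=|h|$, $t=|T|$, $c=|h\cap T|$ and $u=U_T$. Define
$$\gamma(y)=\min\{\xi(y),\tau\},\qquad f(y)=1-\gamma(y)/\tau\in[0,1].$$
Let $e$ be the common value of the two sides of (3). Then $\gamma(\mathcal Y)=1-e$ and $\langle f,\xi\rangle=e$.

**Precision.** By the choice of density,
$$\mathbf E\,P(g,T)=\int_0^\tau|A_s\setminus T|\,ds=\gamma(\mathcal Y\setminus T).$$

Suppose $n\tau\le1$. We use $\gamma\le\xi$ outside $h$ and $\gamma\le1/n$ on $h$, which gives
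$$\gamma(\mathcal Y\setminus T)\le\xi(\mathcal Y\setminus h)+\frac{|h\setminus T|}n=P(h,T)+R(h,T)+\langle\mathbf 1_h,u-\xi\rangle.$$
So we take $F=\mathbf 1_h$.

Suppose instead $n\tau>1$. Then $1/n-\gamma(y)\le f(y)/n$, and so
$$\gamma(\mathcal Y\setminus T)\le1-e-\gamma(h\cap T)=P(h,T)-e+\sum_{y\in h\cap T}\Big(\frac1n-\gamma(y)\Big)\le P(h,T)-e+\sum_{y\in h\cap T}\frac{f(y)}n.$$
The last sum is at most $\langle f,u\rangle+(c/n-c/t)_+\le\langle f,u\rangle+R(h,T)$. Since $e=\langle f,\xi\rangle$, we take $F=f$. The choice between the two cases does not depend on $T$.

**Recall.** Since $|A_s|$ is non-increasing in $s$,
$$\Pr(y\in g)=\int_0^{\gamma(y)}|A_s|\,ds\ge\frac{\gamma(y)}\tau\int_0^\tau|A_s|\,ds=(1-f(y))(1-e)\ge1-e-f(y).$$
Therefore
$$\mathbf E\,R(g,T)\le e+\langle f,u\rangle=2e+\langle f,u-\xi\rangle.\tag{4}$$

It remains to bound $e$. Let $\mu=\xi(h)/n$ and $B=\{y\in h:\xi(y)<\mu\}$, and define
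$$w=\mathbf 1_{\mathcal Y\setminus h}+\frac{|B|}n\mathbf 1_h-\mathbf 1_B\ \in[-1,1]^{\mathcal Y}.$$
Because $\mu$ is the mean of $\xi$ on $h$,
$$\langle w,\xi\rangle=\xi(\mathcal Y\setminus h)+\sum_{y\in B}(\mu-\xi(y))=\xi(\mathcal Y\setminus h)+\sum_{y\in h}(\xi(y)-\mu)_+.$$
If $\mu\le\tau$, the left side of (3) is at most the last expression. If $\mu>\tau$, the right side of (3) is at most
$$\xi(\mathcal Y\setminus h)+\sum_{y\in B}\frac{\xi(y)}\mu\big(\mu-\xi(y)\big),$$
which is at most the middle expression. In both cases $e\le\langle w,\xi\rangle$.

Next, $\langle w,u\rangle=R(h,T)$ if $c=0$. If $c>0$, then $c\le\min\{n,t\}$ gives
$$\langle w,u\rangle-R(h,T)=\frac ct\Big(\frac{|B|}n-\frac{|B\cap T|}c\Big)\le\frac{|B\setminus T|}n\le P(h,T).$$
Hence $e\le P(h,T)+R(h,T)-\langle w,u-\xi\rangle$. Substituting in (4) proves the claim with $F'=(f-2w)/3$. ∎

**Lemma 2.** *Let $0<\epsilon\le1/2$. Suppose that for each $h$ in a finite family of sets we know $\hat y_h\in[0,1]$ with $|\hat y_h-U_T(h)|\le\epsilon^2$. Then we can compute a set $g$ such that, for every $h$ in the family,*
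$$\max\{P(g,T),R(g,T)\}\le P(h,T)+R(h,T)+7\epsilon.$$

*Proof.* Call $h$ a candidate if $\hat y_h\ge\epsilon$. Candidates are non-empty. A non-candidate has $R(h,T)\ge1-2\epsilon$, so its inequality holds for every $g$. If there are no candidates, return $\emptyset$.

For a candidate, put $a_h=|T|\hat y_h/|h|$. Since $1-P(h,T)=|T|\,U_T(h)/|h|$, we have $|1-P(h,T)-a_h|\le\epsilon a_h$. It follows that $a_h\le1+2\epsilon$ and $|1-P(h,T)-a_h|\le2\epsilon$.

Let $\theta=\max_h a_h$, over candidates, and $b_h=a_h/\theta\in[0,1]$. The unknown $|T|$ cancels in $b_h$. Return a candidate $g$ maximizing $b_g+\hat y_g$. For every candidate $h$,
$$b_g\ge b_h-(1-\hat y_h),\qquad \hat y_g\ge\hat y_h-(1-b_h).$$
Multiplying the first inequality by $\theta\le1+2\epsilon$ gives $a_g\ge a_h-R(h,T)-3\epsilon$. This proves the precision bound. Also $b_h\ge a_h-2\epsilon\ge1-P(h,T)-4\epsilon$, so the second inequality proves the recall bound. ∎

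*Proof of Theorem 3.* Assume $\epsilon,\delta\le1/2$, and let $h^*$ attain $L$. Draw $m_0$ examples, and call an input *frequent* if it occurs at least $N_0=\lceil\epsilon^{-4}\ln(2m_0|\mathcal H|/\delta)\rceil$ times. Let $\zeta=\epsilon^2/\ln(2/\delta)$. Choose $m_0$ with $m_0\zeta/2\ge N_0$ and $\exp(-m_0\zeta^2/2)\le\zeta\delta$. A value polynomial in $\log|\mathcal H|$, $1/\epsilon$ and $\log(1/\delta)$ suffices.

By Hoeffding's inequality and union bounds, each of the following holds with probability at least $1-\delta$.

- Every input of mass at least $\zeta$ is frequent.
- At every frequent $x$, the empirical frequency of each $h(x)$ is within $\epsilon^2$ of $U_{T(x)}(h(x))$.

On frequent inputs, define $g(x)$ by Lemma 2.

Next, run Algorithm 1 on fresh examples. For each $h\in\mathcal H$, use the two tests that Lemma 1 supplies for $(\xi,h(x))$, set to zero when $x$ is frequent. Independently for each non-frequent $x$, draw $\xi\sim\Xi(x)$ and let $g(x)$ be the output of Algorithm 2.

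Let $L_0$ be the contribution of the non-frequent inputs to $P(h^*)+R(h^*)$. By Lemma 1 and (1), their expected contributions to $P(g)$ and $R(g)$ are at most $L_0+\epsilon$ and $2L_0+3\epsilon$. Their masses satisfy $\sum_x D(x)^2\le\zeta$. So, with probability at least $1-\delta$, neither contribution exceeds its mean by more than $\epsilon$.

Adding the frequent inputs, we get $P(g)\le L+9\epsilon$ and $R(g)\le2L+11\epsilon$ with probability at least $1-4\delta$. Rescaling $\epsilon$ and $\delta$ proves the theorem. Remark 1 follows by applying Lemma 1 and Theorem 2 to all inputs. ∎

## D Proofs of Theorems 4 and 5

The first lemma shows that the surrogate does not overstate the precision loss, up to a test.

**Lemma 3.** *For every $\xi\in\Delta$ and $h\subseteq\mathcal Y$ there is $F_h\in[-1,1]^{\mathcal Y}$ such that, for every non-empty $T$,*
$$\mathbf E_A\tilde P(h,A)\le P(h,T)+\langle F_h,U_T-\xi\rangle,$$
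*where $A$ is the random level set of $\xi$.*

*Proof.* For $h=\emptyset$ take $F_h=0$. Otherwise let $n=|h|$. Rank the labels by decreasing $\xi$, so that every level set is an initial segment. Let $N_y$ consist of the first $\min\{n,\mathrm{rank}(y)\}$ labels, and put
$$G=\frac1n\sum_{y\in h}\big(|N_y|\,\mathbf 1_{\{y\}}+\mathbf 1_{\mathcal Y\setminus N_y}\big)\ \in[0,2]^{\mathcal Y}.$$
The term of $n\langle G,U_T\rangle$ indexed by $y$ is $|N_y|U_T(y)+1-U_T(N_y)$. It is non-negative, and it is at least $1$ when $y\in T$. Thus $\langle G,U_T\rangle\ge1-P(h,T)$.

Now replace $T$ by an initial segment $A$. If $y\in A$, then $N_y\subseteq A$ and the term equals $1$. If $y\notin A$, then $|N_y\cap A|=\min\{n,|A|\}$ and the term equals $1-n/\max\{n,|A|\}$. Hence
$$\langle G,U_A\rangle=1-\frac{|h\setminus A|}{\max\{n,|A|\}}\le1-\tilde P(h,A).$$
By (2), $\langle G,\xi\rangle\le1-\mathbf E_A\tilde P(h,A)$. Subtract this from the bound on $\langle G,U_T\rangle$, and take $F_h=G-\mathbf 1_{\mathcal Y}$. ∎

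**Lemma 4.** *For all sets $g,h$ and non-empty $T$,*
$$P(g,T)\le P(h,T)+R(g,T)+\big(1-P(h,T)\big)\,d(|g|,|h|).$$

*Proof.* If $g=\emptyset$, the left side is $0$. If $g\ne\emptyset=h$, the right side is at least $1$. Otherwise, $|T|\ge|h|(1-P(h,T))$ gives
$$1-P(g,T)=\frac{|T|}{|g|}\big(1-R(g,T)\big)\ge\big(1-P(h,T)\big)\big(1-d(|g|,|h|)\big)\big(1-R(g,T)\big).$$
All three factors lie in $[0,1]$. So the right side is at least the product of the first two, minus $R(g,T)$. ∎

### D.1 General Guarantee for Algorithm 3

Let $\mathcal G$ consist of all combinations under $\circ$ of at most $k+1$ members of $\mathcal H$, so that $|\mathcal G|\le|\mathcal H|^{k+1}$. For $g\in\mathcal G$ and $h\in\mathcal H$ we use the four tests
$$F_h,\qquad \mathbf 1_h,\qquad d(|g|,|h|)\,F_h,\qquad \mathbb I\{|g|>|h|\}\,\mathbf 1_{g\cap h}.\tag{5}$$
Here $g$ and $h$ are evaluated at $x$, and $F_h$ comes from Lemma 3.

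By Theorem 2 and Hoeffding's inequality, $O(k\log(|\mathcal H|/\delta)/\epsilon^2)$ examples ensure the following with probability at least $1-\delta$. Inequality (1) holds for these tests, and the estimates of $R$, $\tilde P$ and $\Phi$ are accurate to within $\epsilon$ on $\mathcal G$. We work on this event.

Let $h^*$ be as in Definition 1. Lemma 3 and the first test give $\tilde P(h^*)\le p+\epsilon$, so $h^*\in\mathcal H_0$. Moreover, every $h\in\mathcal H_0$ satisfies
$$R(h)\le r+2\epsilon,\qquad\Phi(h)\le\tilde P(h)\le p+3\epsilon.\tag{6}$$

The $k$ decrements of $\hat\Psi$ sum to at most $\hat\Psi(g_1)$, and $h^*$ was available at every step. Hence the output $g$ combines at most $k$ members of $\mathcal H_0$ and satisfies
$$\Psi(g)-\Psi(g\circ h^*)\le\Psi(g_1)/k+3\epsilon.\tag{7}$$
The errors below are $O(k\epsilon)$. Rescaling $\epsilon$ gives the stated sample size.

### D.2 Proof of Theorem 4

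At each input, $g$ agrees with one of at most $k$ members of $\mathcal H_0$. Thus $R(g)\le k(r+2\epsilon)$.

For the precision, we claim that for any sets $g,h$ and any non-empty $A$, with sizes $a,b,z$ respectively,
$$\big(1-\tilde P(h,A)\big)\,d(a,b)\le d(a,z)-d(\min\{a,b\},z)+R(h,A).\tag{8}$$
This is clear if $a\le b$, so assume $a>b$.

- If $z\le b$, then $1-\tilde P(h,A)\le z/b$. The left side is then at most $z/b-z/a=d(a,z)-d(b,z)$.
- If $z>b$, then $d(b,z)=0$, and $d(a,b)\le d(a,z)+(1-b/z)\le d(a,z)+R(h,A)$.

Now apply Lemma 4 to $g(x)$ and $h^*(x)$, and bound the factor $1-P(h^*(x),T(x))$ by Lemma 3. Taking expectations and using the third test in (5),
$$P(g)\le P(h^*)+R(g)+\mathbf E\Big[\big(1-\tilde P(h^*(x),A)\big)\,d(|g(x)|,|h^*(x)|)\Big]+\epsilon.$$
By (2) and the second test,
$$\mathbf E\,R(h^*(x),A)=\mathbf E\,\xi(\mathcal Y\setminus h^*(x))\le R(h^*)+\epsilon.$$
Applying (8), and then (7) and (6), we obtain
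$$P(g)\le P(h^*)+R(h^*)+R(g)+\Phi(g)-\Phi(g\wedge h^*)+2\epsilon\le p+r+kr+p/k+O(k\epsilon).\qquad∎$$

### D.3 Proof of Theorem 5

Since $g\supseteq g_1$, we have $R(g)\le r+2\epsilon$. For a union $g=\bigcup_ih_i$,
$$\tilde P(g,A)\le\sum_i\frac{|h_i\setminus A|}{|g\cup A|}\le\sum_i\tilde P(h_i,A).$$
So $\tilde P(g)\le k(p+3\epsilon)$ by (6).

We claim that for any sets $g,h$, any non-empty $T$ and any $\xi$,
$$P(g,T)\le P(h,T)+R(g\cap h,T)+\mathbf E_A\tilde P(g,A)+\mathbb I\{|g|>|h|\}\,\langle\mathbf 1_{g\cap h},U_T-\xi\rangle.\tag{9}$$
For $|g|\le|h|$, this follows from Lemma 4 and $R(g,T)\le R(g\cap h,T)$. For $|g|>|h|$,
$$P(g,T)\le\frac{|h\setminus T|+|g\setminus h|}{|g|}\le P(h,T)+1-\frac{|g\cap h|}{|g|},$$
while for every non-empty $A$,
$$\frac{|g\cap h|}{|g|}\ge\frac{|g\cap h\cap A|}{|g\cup A|}=U_A(g\cap h)\big(1-\tilde P(g,A)\big)\ge U_A(g\cap h)-\tilde P(g,A).$$
Averaging over $A$ by (2) proves (9).

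Take expectations in (9) with $h=h^*$, and use the fourth test in (5). Since $R(g\cap h^*)=R(h^*)+R(g)-R(g\cup h^*)$, inequalities (7) and (6) give
$$P(g)\le P(h^*)+R(h^*)+\big(R(g)-R(g\cup h^*)\big)+\tilde P(g)+\epsilon\le p+r+r/k+kp+O(k\epsilon).\qquad∎$$

## E Proof of Theorem 6

### E.1 General Lower Bound

Consider inputs $1,\dots,N$, with masses $w_i$ summing to one and parameters $\rho_i\in[0,1]$.

A *scenario* marks each input as *kept*, *full* or *void*. It is *admissible* if
$$\sum_{i\text{ full}}w_i\le p,\qquad\sum_{i\text{ kept}}w_i\rho_i+\sum_{i\text{ void}}w_i\le r.$$

A *profile* marks each input as *small*, *medium* or *large*. Its *cost* is
$$\sum_{i\text{ small}}w_i+\sum_{i\text{ medium}}w_i\rho_i.$$
The *damage* to a profile under a scenario is the total mass of the inputs that are large, or are medium and not kept.

**Lemma 5.** *Suppose an admissible scenario exists, and every profile of cost at most $r'$ suffers damage at least $c$ under some admissible scenario. Then $p^*\ge c$.*

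*Proof.* Suppose $(p,r)\Rightarrow(p',r')$ with $p'<c$. There are finitely many profiles, so we can choose $\epsilon\in(0,1)$ such that $p'+2\epsilon<c$ and no profile has cost in $(r',r'+2\epsilon]$. Let $\delta=3^{-N}/4$. Let $m$ bound the sample size in Definition 1 for all classes of size at most $3^N$. Choose integers $s_0<s<M<M'$ in this order, each sufficiently large.

**The instance.** Let $\mathcal Y$ be the disjoint union of sets $S$ and $Z$, with $|S|=s$ and $|Z|=M'$. Fix $S_i\subseteq S$ of size $\lceil(1-\rho_i)s\rceil$. Independently for each $i$, let $Z_i$ be a uniformly random subset of $Z$ of size $s-|S_i|$. Put $T_i=S_i\cup Z_i$, and let $T_i'$ be a uniformly random subset of $T_i$ of size $s_0$.

For each admissible scenario $\sigma$, the class $\mathcal H$ contains a hypothesis $h_\sigma$. It predicts $S_i$ on kept inputs, $\mathcal Y$ on full inputs and $\emptyset$ on void inputs.

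In the *reference world*, the targets are the $T_i$. In *world $\sigma$*, the target is $T_i$ on kept inputs and $T_i'$ elsewhere. In both worlds, $P(h_\sigma)\le p$ and $R(h_\sigma)\le r$ for every outcome of the random sets. So the learner's guarantee applies in every world.

Given an output $g$, call input $i$ small if $|g(i)|\le\epsilon s$, large if $|g(i)|>M$, and medium otherwise.

**The reference world.** A small input has recall loss at least $1-\epsilon$. For the other inputs, condition on the sample and the learner's coins. The part of $Z_i$ not seen at input $i$ is then a uniformly random subset of the remaining labels of $Z$. A set of size at most $M$ meets it with probability at most $Ms/(M'-m)$. Unless this happens, a medium input has recall loss at least $\rho_i-(m+1)/s\ge\rho_i-\epsilon$.

Thus, with probability at least $1-\delta-NMs/(M'-m)\ge1/2$, the profile of $g$ has cost at most $R(g)+\epsilon\le r'+2\epsilon$. By the choice of $\epsilon$, its cost is then at most $r'$. There are at most $3^N$ scenarios. So some fixed admissible $\sigma$ causes damage at least $c$ with probability at least $3^{-N}/2=2\delta$.

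**World $\sigma$.** Condition on the sampled inputs and on the sets $T_i$, and consider the labels seen at an input $i$ that is not kept. In both worlds, given that no label repeats, they form a uniformly random sequence of distinct elements of $T_i$. In either world a repeat has probability at most $m^2/s_0$. So the laws of the two samples are within total variation distance $Nm^2/s_0<\delta$.

It follows that in world $\sigma$ the damage is at least $c$ with probability greater than $\delta$. In this world a large input has precision loss at least $1-s/M$. A medium input that is not kept has precision loss at least $1-s_0/(\epsilon s)$. Both are at least $1-\epsilon$.

Hence $P(g)\ge c-\epsilon>p'+\epsilon$ with probability greater than $\delta$. By averaging, the same holds for some fixed target, which contradicts the guarantee. ∎

### E.2 The Three Instances

**Part 1.** Take one input, with $\rho_1=r$. Keeping it is admissible. Since $r'<r$, the only profile of cost at most $r'$ marks it large, and this profile suffers damage $1$.

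**Part 2.** Take $w_i=1/N$ and $\rho_i=0$. A profile of cost at most $r'$ has at least $(1-r')N$ inputs that are not small. As far as their number allows, mark $\lfloor pN\rfloor$ of these full and another $\lfloor rN\rfloor$ void. Keep all other inputs. This scenario is admissible, and the damage is at least $\min\{p+r-2/N,\,1-r'\}$. Let $N\to\infty$.

**Part 3.** Take $k+1$ inputs, each of mass $w=p/k$ and with $\rho_i=r/w<1$. Put any remaining mass on one more input, which has parameter $0$ and is always kept.

Consider a profile of cost at most $r'$. None of the first $k+1$ inputs is small, because $w>r'$. They are not all medium, because $(k+1)r>r'$. So one of them is large. Keep that input, and mark the other $k$ full. This scenario is admissible, since $kw=p$ and $w\rho_i=r$. All $k+1$ inputs count toward the damage, which is therefore at least $p+p/k$. ∎

## F Proof of Theorem 1

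Part 1 is Theorem 6(1). For $r'\le1-p-r$, Theorem 6(2) gives $p^*\ge p+r$. Together with Theorem 3, this proves part 2. Together with Theorem 5 for parameter $1$, it proves the first claim of part 3.

It remains to prove the staircase estimate. If $r=0$, let the integer parameter of Theorem 4 tend to infinity. If $p=0$, do the same in Theorem 5. In both cases $p^*=p+r$, as required. Now assume $p,r>0$, and let $k=\lfloor r'/r\rfloor$.

**Upper bound.** Suppose $r\le p$, and let $j=\lceil\sqrt{p/r}\,\rceil$. Then $jr\le2\sqrt{pr}$ and $p/j\le\sqrt{pr}$. Apply Theorem 4 with parameter $\min\{j,k\}$, for which the recall loss is at most $r'$. This gives
$$p^*\le p+r+\max\{p/j,\,p/k\}+jr\le p+r+p/k+3\sqrt{pr}.$$
If $p\le r$, Theorem 5 with parameter $\lceil\sqrt{r/p}\,\rceil$ gives $p^*\le p+r+3\sqrt{pr}$.

**Lower bound.** Suppose $p/k\le r'$. Since $r'<2kr$, we have $(p/k)^2\le2pr$, and so
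$$p^*\ge p+r\ge p+r+p/k-\sqrt{2pr}.$$
Otherwise $r\le r'<p/k$, which implies $r\le\sqrt{pr}$. Since $p+p/k\le2p\le1$, Theorem 6(3) applies and gives
$$p^*\ge p+p/k\ge p+r+p/k-\sqrt{pr}.\qquad∎$$
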